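\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{question}{Question}

\newcommand{\nx}{\mathord{\bigcirc}}
\newcommand{\pv}{\mathord{\ominus}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Al}{\mathsf{A}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\PLR}{\mathsf{PLR}}
\newcommand{\ALR}{\mathsf{ALR}}
\newcommand{\dyn}[1]{\mathsf{hD\mbox{-}}#1}
\newcommand{\act}{\mathsf{act}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\lft}{\mathord{\triangleright}}
\newcommand{\rgt}{\mathord{\triangleleft}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\SLog}{\operatorname{Log}_{\Box}}
\newcommand{\DLog}{\operatorname{DLog}_{\Box}}

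\title{Limits of Completeness in Dynamic Polyhedral Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and Gabelaia axiomatized the logic of PL homeomorphisms of compact polyhedra in a language with interior, reachability, `next' and `previous'. Their countermodel to a formula of temporal depth $n$ consists of $2n+1$ disjoint copies of a polyhedron. We show that this number is a sharp threshold. For $n,k\geq1$, validity of formulas of depth at most $n$ on polyhedra with at most $k$ components is decidable if $k\geq 2n+1$ and $\Pi^0_1$-complete if $k\leq 2n$. More generally, a class of polyhedral systems with boundedly many components has a recursively axiomatizable logic only if its maps have a common finite period. For connected polyhedra and each fixed period we give a complete and decidable calculus.

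The obstruction can survive the removal of reachability. For a fixed polyhedron of dimension at most two, the reachability-free logic of its PL homeomorphisms is decidable if every one-dimensional link is a theta graph or a connected graph with at most one branch point, and is $\Pi^0_1$-complete otherwise. In particular, the next-interior logic of a triangle with a segment attached has no recursive axiomatization.
\end{abstract}

\section{Introduction}

The theorem of McKinsey and Tarski~\cite{MT} says more than that $\mathsf{S4}$ is the logic of topological interior. It says that one familiar space, such as the real line, already refutes every non-theorem. This feature persists when time is added. Artemov, Davoren and Nerode~\cite{ADN} combined the interior modality $\Box$ with a `next' modality $\nx$, interpreted by a continuous map, and their logic is complete for the plane~\cite{FD07}. The corresponding logic of homeomorphisms is complete for the line~\cite{KM}. Both logics are decidable. Non-axiomatizability appears once `henceforth' is added, as Konev, Kontchakov, Wolter and Zakharyaschev showed for homeomorphisms~\cite{KKWZ}.

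Polyhedral semantics~\cite{BMMP,ABGM} admits only piecewise-linear (PL) regions, and is often combined with an operator $\gamma$ expressing reachability along paths~\cite{BCGGLM,PLR}. Following Kopnev's work on a reachability-free variant~\cite{Kopnev}, Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and Gabelaia~\cite{DPL} gave a complete calculus $\dyn{\PLR}$ for polyhedra equipped with a PL homeomorphism. Their proof pushes the temporal operators down to the variables and takes a static model of the resulting formula. If the original formula has temporal depth, or \emph{duration}, $n$, then $2n+1$ disjoint copies of this model are placed around an axis and rotated.

These countermodels are disconnected, and the number of copies grows with the formula. A mesh that is deformed over time does not behave in this way. It is therefore natural to ask whether fewer copies would do, whether connected polyhedra would do after adding some axioms, and what the logic of one fixed polyhedron is. The aim of this paper is to answer these questions.

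Our first result is that the number $2n+1$ cannot be lowered for any $n\geq1$, whatever effective set of axioms is added (Theorem~\ref{thm:threshold}). With $2n+1$ components available, the valid formulas of duration at most $n$ are those provable in $\dyn{\PLR}$, and they form a decidable set. With $2n$ components they form a $\Pi^0_1$-complete set. Restricting the polyhedra or the maps can help in only one way: a class with boundedly many components has a $\Pi^0_1$-hard logic unless a single equation $f^N=\mathrm{id}$ holds throughout the class (Theorem~\ref{thm:dichotomy}). This applies to the unit interval, to rotations of regular polygons, and to every individual PL homeomorphism of infinite order. The exception is needed, since connected polyhedra with $f^N=\mathrm{id}$ are axiomatized by two further schemes (Theorem~\ref{thm:periodic}).

One might blame $\gamma$ for all this, because it quantifies over a whole component. Our second result shows that the same phenomenon occurs in the original language of~\cite{ADN}. Call a point of a polyhedron \emph{pinned} if some formula of the basic modal language is satisfiable there and at only finitely many other points. A pinned point of local dimension at least two makes the $\gamma$-free dynamic logic of the polyhedron $\Pi^0_1$-complete. If there is no such point, this logic is Turing equivalent to the static one (Theorem~\ref{thm:pinned}). For polyhedra of dimension at most two we read the answer off the links and obtain a full classification (Theorem~\ref{thm:dimtwo}). Thus a triangle has a decidable $\gamma$-free dynamic logic, while attaching a segment to it destroys recursive axiomatizability.

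All the lower bounds come from one encoding, whose ingredients have precedents. Obtaining a grid from two commuting modalities and a global one is a standard method of many-dimensional modal logic~\cite{GKWZ}, and orbits of homeomorphisms were used to encode undecidable problems in~\cite{KKWZ}, with infinitary tenses. That a deterministic computation may safely be traversed in both directions goes back to Post~\cite{Post}. Connectedness predicates were shown to cause undecidability over static polyhedra in~\cite{KNPZ}, and the use of Jankov--Fine formulas to detect local geometry follows~\cite{ABGM,GT}. What is specific to our setting is that only `next' is available, and that the encoding must fit inside an arbitrary given system, or inside the germ of a system at a point. We write each configuration of a machine along an orbit, and let the computation advance as one moves through space. A path can leave the region occupied by the computation only if the machine halts.

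Section~2 fixes the language and states the results we use from~\cite{PLR,DPL}. Section~3 collects the necessary PL topology, and Section~4 gives the encoding. Section~5 treats classes with boundedly many components, and Section~6 treats the $\gamma$-free logic of a single polyhedron. Section~7 lists some open questions.

\section{Language and Semantics}

We follow~\cite{DPL}, writing $\nx$ and $\pv$ for the two temporal operators. The language $\mathcal L$ is given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid\gamma(\varphi,\varphi)\mid\nx\varphi\mid\pv\varphi .
\]
We put $\Diamond\varphi=\neg\Box\neg\varphi$, $\Ex\varphi=\gamma(\top,\varphi)$ and $\Al\varphi=\neg\Ex\neg\varphi$. A formula is \emph{static} if it has no temporal operators. The static $\gamma$-free formulas form the language $\mathcal L_\Box$.

A \emph{polyhedron} is the union $P=|K|\subseteq\mathbb R^m$ of a non-empty finite simplicial complex $K$. Its \emph{polyhedral subsets} are the unions of open cells of triangulations of $P$. Equivalently, they are the subsets of $P$ that are \emph{semilinear}, that is, finite Boolean combinations of half-spaces.

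\begin{defi}[Systems and Models]
A \emph{topological system} $(X,f)$ is a space with a self-homeomorphism; valuations on it are arbitrary. A \emph{polyhedral system} $(P,f)$ is a polyhedron with a PL self-homeomorphism; valuations on it take polyhedral values. A \emph{model} is a system with a valuation $V$.
\end{defi}

In a model, $\val{\Box\varphi}$ is the interior of $\val\varphi$, while $\val{\nx\varphi}=f^{-1}\val\varphi$ and $\val{\pv\varphi}=f\val\varphi$. We have $x\models\gamma(\varphi,\psi)$ if there is a path $\pi\colon[0,1]\to X$ with $\pi(0)=x$, $\pi(1)\models\psi$, and $\pi(t)\models\varphi$ for $0<t<1$. By a \emph{component} we always mean a path component. Thus $\Ex$ and $\Al$ quantify over the component of the current point. The \emph{logic} of a class of systems is the set of formulas true at all points of all models on them. Hardness refers to many-one reductions. A $\Pi^0_1$-hard logic is not computably enumerable, so it has no recursive axiomatization.

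The \emph{duration} $d(\varphi)$ is the nesting depth of temporal operators in $\varphi$. For $j<0$, the prefix $\nx^j$ means $\pv^{-j}$. The formulas $\nx^jp$ with $j\in\mathbb Z$ are \emph{near-atoms}. The translation $g$ of~\cite{DPL} moves temporal operators inwards through all other connectives and cancels opposite ones. So $g(\varphi)$ is built from near-atoms by static connectives, and can be read as a static formula whose variables are the near-atoms. Since $f$ is a homeomorphism, $\varphi\leftrightarrow g(\varphi)$ is valid in every system.

Let $\PLR$ and $\ALR$ be the static calculi of~\cite{PLR}, and let $\dyn\PLR$ and $\dyn\ALR$ be their dynamic extensions from~\cite{DPL}. They are closed under substitution and replacement of equivalents. Beyond this we need only the following.

\begin{thm}[\cite{PLR}; {\cite[Sections 4 and 5]{DPL}}]\label{thm:known}
Let $\Lambda$ be $\PLR$ or $\ALR$, and let `space' mean polyhedron in the first case and finite space in the second.
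\begin{enumerate}
\item $\Lambda$ is sound and complete for the class of spaces. It is finitely axiomatized and has the finite model property, hence is decidable.
\item $\dyn\Lambda$ is sound for systems on spaces and proves $\varphi\leftrightarrow g(\varphi)$. Moreover, $\dyn\Lambda\vdash\varphi$ iff $\Lambda\vdash g(\varphi)$.
\item If $n\geq\max\{1,d(\varphi)\}$ and the static formula $g(\varphi)$ is satisfiable on a space $Q$, then $\varphi$ is satisfiable in a system on a disjoint union of at most $2n+1$ copies of $Q$.
\end{enumerate}
\end{thm}

\section{The Local Structure of Polyhedra}

We use~\cite{RS} for basic PL topology. Posets carry the topology whose open sets are the upsets. Any finitely many polyhedral subsets of $P$ are unions of open cells of one triangulation, which can be chosen to have finitely many prescribed points among its vertices.

\begin{lemm}[{\cite[Lemmas 3.6 and 3.10]{PLR}}]\label{lem:face}
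Suppose that the variables of a static formula are interpreted by unions of open cells of $K$. Then the formula is true at a point of $|K|$ iff it is true at the cell of that point in the face poset of $K$. Truth in a finite model is decidable.
\end{lemm}

Let $x\in P$, and move $x$ to the origin. A \emph{cone} is a set closed under multiplication by positive reals. Every semilinear set agrees near the origin with a unique cone, which is again semilinear. For $P$ itself this is the \emph{tangent cone} $C_x$, whose dimension is the \emph{local dimension} of $P$ at $x$. The space of rays of $C_x$ is the \emph{link} $\lk(x)$. It is homeomorphic to the simplicial link of $x$ in any triangulation having $x$ as a vertex, and $C_x\setminus\{x\}$ is homeomorphic to $\lk(x)\times(0,\infty)$. A PL homeomorphism $f$ that fixes $x$ agrees near $x$ with a unique positively homogeneous PL homeomorphism $\hat f$ of $C_x$.

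\begin{lemm}\label{lem:cone}
Let $(P,f,V)$ be a polyhedral model with $f(x)=x$, and let $\hat V(p)$ be the cone that agrees with $V(p)$ near $x$. For every $\gamma$-free $\varphi$, the truth set of $\varphi$ in $(C_x,\hat f,\hat V)$ is a cone, and it agrees near $x$ with the truth set of $\varphi$ in $(P,f,V)$. Every valuation by semilinear subcones of $C_x$ has the form $\hat V$.
\end{lemm}

\begin{proof}
Dilations are automorphisms of $(C_x,\hat f,\hat V)$, so truth sets are cones. Agreement near $x$ is preserved by Boolean operations and by interior. It is preserved by the temporal operators because $f^{\pm1}$ fix $x$ and agree with $\hat f^{\pm1}$ near $x$. For the last claim, intersect the given cones with $P$.
\end{proof}

The next lemma supplies infinite orbits.

\begin{lemm}\label{lem:push}
Let $P=|K|$, let $\tau\in K$ have positive dimension, let $v$ be a vertex of $\tau$, and let $z$ lie in the relative interior of $\tau$. Put $z_j=v+2^{-j}(z-v)$. There is a PL homeomorphism $f$ of $P$ that fixes the vertices of $K$ and satisfies $f(z_j)=z_{j+1}$ for all $j\geq0$. If $\dim\tau\geq2$ and $x\neq v$ is a vertex of $\tau$, then $f$ is affine on the triangle $xvz$.
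\end{lemm}

\begin{proof}
The stellar subdivisions of $K$ at $z$ and at $z_1$ are isomorphic, by the map that fixes the old vertices and sends $z$ to $z_1$. Let $f$ be this simplicial isomorphism. The segment $vz$ is a simplex of the first subdivision, and so is the triangle $xvz$ when $\dim\tau\geq2$.
\end{proof}

The upper bounds will come from the following observation.

\begin{lemm}\label{lem:upper}
For each $k$, the logic of the polyhedral systems with at most $k$ components is in $\Pi^0_1$. So is the logic of all polyhedral systems on a fixed polyhedron $P$.
\end{lemm}

\begin{proof}
We show that satisfiability is semidecidable. Given $\varphi$, enumerate the following data: numbers $m$ and $c$, a finite abstract complex $K$, and a set of faces $A_{j,p}$ for each variable $p$ of $\varphi$ and each $|j|\leq d(\varphi)$. Keep those data for which $g(\varphi)$ is true somewhere in the face poset when $\nx^jp$ is interpreted by $A_{j,p}$. For each of them consider the statement:
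\begin{quote}
$K$ has a realization in $\mathbb R^m$, and some union of $c$ simplices in $\mathbb R^{2m}$ is the graph of a bijection $f$ of $|K|$ such that $f^{-j}(A_{0,p})=A_{j,p}$ for all $j,p$.
\end{quote}
Here a set of faces stands for the union of its open cells. Such an $f$ has a compact polyhedral graph, so it is a PL homeomorphism. The statement is a first-order sentence about the real field, and its truth is decidable~\cite{Tarski}. By Lemma~\ref{lem:face}, $\varphi$ is satisfiable in a polyhedral system iff one of these statements is true.

For the first claim, enumerate only complexes with at most $k$ components. For the second, replace $P$ by a PL homeomorphic copy with rational vertices, fix $m$ accordingly, and add the first-order condition $|K|=P$.
\end{proof}

\section{Computations Along Paths}

We consider deterministic Turing machines $M$ with tape cells $1,2,\dots$, started in cell $1$ of a blank tape. We assume that $M$ never moves left from cell $1$, never writes a blank, and never re-enters its initial state. If it halts, it does so in cell $1$, in a fixed state and scanning a fixed symbol. Every machine can effectively be put in this form without affecting whether it halts.

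Let $\Gamma_0$ consist of the tape symbols and the pairs (state, tape symbol). It contains the blank $\mathsf b$, the initial pair $\mathsf s$ and the halting pair $\mathsf h$. Put $\Gamma=\Gamma_0\cup\{\lft,\rgt\}$. A \emph{word} is a sequence
\[
\lft\,a_1\cdots a_l\,\rgt\quad(l\geq1)\qquad\text{or}\qquad\lft\,a_1a_2\cdots,\qquad a_j\in\Gamma_0 .
\]
We write $w(j)$ for the letter of $w$ in position $j$, so $w(0)=\lft$. The \emph{initial} words are $\lft\,\mathsf s\,\mathsf b\cdots\mathsf b\,\rgt$ and $\lft\,\mathsf s\,\mathsf b\,\mathsf b\cdots$.

Let $\delta\colon\Gamma\times\Gamma_0\times\Gamma\to\Gamma_0$ be the usual rule giving the next content of a cell from the contents of that cell and its two neighbours. The end markers count as cells without the head. We set $\delta(a,\mathsf h,a')=\mathsf h$ for all $a,a'$, and define $\delta$ arbitrarily on the remaining triples with several heads. Let $F(w)$ be obtained by replacing each letter $w(j)\in\Gamma_0$ with $\delta(w(j-1),w(j),w(j+1))$. Thus $F$ simulates $M$, except that a head which steps onto $\rgt$ is lost for good. Call $w$ \emph{halting} if $F^t(w)(1)=\mathsf h$ for some $t\geq0$. Then:
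\begin{itemize}
\item[(F1)] $w$ is halting iff $F(w)$ is halting;
\item[(F2)] if some initial word is halting, then $M$ halts.
\end{itemize}
Define sets of permitted successors by $S(\lft)=\Gamma_0$, $S(\mathsf s)=S(\mathsf b)=\{\mathsf b,\rgt\}$, and $S(a)=\Gamma_0\cup\{\rgt\}$ for the other $a\in\Gamma_0$. By our assumptions on $M$, every configuration in its run respects $S$.

We write words on three tracks, using variables $p^i_a$ and $q^i_a$ for $i\in\mathbb Z_3$ and $a\in\Gamma$. Put
\[
\act=p^0_{\lft}\vee p^1_{\lft}\vee p^2_{\lft},\qquad\qquad\start=p^0_{\lft}\wedge\nx p^0_{\mathsf s}.
\]

\begin{defi}
The formula $\theta_M$ is the conjunction of the following, for all $i\in\mathbb Z_3$ and all letters subject to the stated conditions:
\begin{align}
&p^i_a\to\Box p^i_a,\qquad q^i_a\leftrightarrow\nx p^i_a,\qquad\neg(p^i_a\wedge p^i_{a'})&&(a\neq a'),\label{c1}\\
&p^i_a\to\textstyle\bigvee_{a'\in S(a)}\nx p^i_{a'}&&(a\neq\rgt),\label{c2}\\
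&\neg\bigl(p^i_a\wedge\nx p^i_{a'}\wedge\nx q^i_{a''}\wedge\nx p^{i+1}_c\bigr)&&(a'\in\Gamma_0,\ c\neq\delta(a,a',a'')),\label{c3}\\
&\neg\bigl(p^i_{\rgt}\wedge p^{i+1}_c\bigr)&&(c\neq\rgt),\label{c4}\\
&\Diamond\bigl(p^i_{\lft}\wedge\neg\nx p^i_{\mathsf h}\bigr)\to\act.\label{c5}
\end{align}
\end{defi}

Clauses \eqref{c3} and \eqref{c4} say that where two tracks overlap, they hold consecutive configurations. Clause \eqref{c5} says that the active region can end only next to a halted configuration. The formula $\theta_M$ is $\gamma$-free. Thanks to the variables $q^i_a$, it mentions only two consecutive moments of time, which will matter for the exact threshold.

\begin{lemm}\label{lem:read}
Let $(X,f,V)$ be a model, and let $Y\subseteq X$ be such that $f(Y)\subseteq Y$ and $\theta_M$ is true at every point of $Y$. If some path in $Y$ leads from a point satisfying $\start$ to a point satisfying $\neg\act$, then $M$ halts.
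\end{lemm}

\begin{proof}
Suppose that $y\in Y$ satisfies $p^i_{\lft}$. Let the $j$-th letter of $w^i_y$ be the letter $a$ with $f^j(y)\models p^i_a$, stopping at the first $\rgt$ if there is one. By \eqref{c1} and \eqref{c2} this defines a word. We say that $y$ \emph{carries} it.

\smallskip\noindent
\emph{Claim 1. Either all the words carried by $y$ are halting, or none is.}

Two distinct elements of $\mathbb Z_3$ can be written as $i$ and $i+1$. So let $w=w^i_y$ and $w'=w^{i+1}_y$. By (F1) it suffices to show that $w'=F(w)$. Suppose that $w'$ and $F(w)$ agree up to position $j$, and that their letter there is not $\rgt$. Then both $w$ and $w'$ have a position $j+1$. If $w(j+1)=\rgt$, then $w'(j+1)=\rgt$ by \eqref{c4} at $f^{j+1}(y)$. Otherwise $w$ has a position $j+2$, and $f^{j+1}(y)\models q^i_{w(j+2)}$ by \eqref{c1}. Now \eqref{c3} at $f^j(y)$ gives $w'(j+1)=F(w)(j+1)$.

\smallskip
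Let $\pi$ be the given path.

\smallskip\noindent
\emph{Claim 2. If $\pi(t)\models p^i_{\lft}$ for all $t$ in an interval $J$, then $w^i_{\pi(t)}$ is constant on $J$.}

Suppose that these words agree up to position $j$, and that their letter there is not $\rgt$. Then the sets $\{t\in J:f^{j+1}(\pi(t))\models p^i_a\}$, for $a\in\Gamma$, cover $J$. By \eqref{c1} they are pairwise disjoint and open in $J$. Hence one of them is $J$, and the words agree in position $j+1$.

\smallskip
Assume that $M$ does not halt, and let $Z$ be the set of $t\in[0,1]$ such that $\pi(t)$ carries a non-halting word. By \eqref{c2}, the word $w^0_{\pi(0)}$ is initial, so $0\in Z$ by (F2). Clearly $1\notin Z$.

If $\pi(t)\models\act$, then by \eqref{c1} some neighbourhood of $t$ is an interval as in Claim~2. By the two claims, this neighbourhood is contained in $Z$ or disjoint from $Z$. In particular $Z$ is open. Now let $t$ lie in the closure of $Z$. Each point of $\pi(Z)$ satisfies $p^i_{\lft}\wedge\neg\nx p^i_{\mathsf h}$ for some $i$, so $\pi(t)\models\act$ by \eqref{c5}. The neighbourhood just described meets $Z$, whence $t\in Z$. Thus $Z$ is a non-empty proper clopen subset of $[0,1]$, which is impossible.
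\end{proof}

For the converse we need room to write down a finite computation.

\begin{defi}[Tower]
An \emph{$(H,T)$-tower} in a system $(X,f)$ is a sequence of open sets $U_0,\dots,U_T$, with union $U$, such that:
\begin{enumerate}
\item $U_t\cap U_{t'}=\emptyset$ whenever $|t-t'|\geq2$;
\item the closure of $U_t$ is contained in $U$ for $t<T$;
\item the sets $U,f(U),\dots,f^H(U)$ are pairwise disjoint.
\end{enumerate}
\end{defi}

If $\rho\colon X\to[0,\infty)$ is continuous and $\varepsilon>0$, then the first two conditions hold for the overlapping shells
\begin{equation}\label{eq:shell}
U_t=\{y:(t-1)\varepsilon<\rho(y)<(t+1)\varepsilon\},\qquad 0\leq t\leq T,
\end{equation}
whose union is $\{y:\rho(y)<(T+1)\varepsilon\}$.

\begin{lemm}\label{lem:write}
If $M$ halts, then there are $H$ and $T$ with the following property. For every $(H,T)$-tower in a system $(X,f)$ there is a valuation, by finite unions of sets $f^j(U_t)$ with $j\in\mathbb Z$, for which
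\[
\val{\theta_M}=X,\qquad U_0\subseteq\val\start,\qquad\val\act=U .
\]
\end{lemm}

\begin{proof}
Suppose that $M$ halts after $T$ steps and visits only the cells $1,\dots,H-1$. Let $w_0,\dots,w_T$ be its configurations, written as words with $\rgt$ in position $H$. Put
\[
V(p^i_a)=\bigcup\{f^j(U_t):t\equiv i\ (\mathrm{mod}\ 3),\ w_t(j)=a\},\qquad V(q^i_a)=f^{-1}(V(p^i_a)).
\]
If $f^j(U_t)$ meets $f^{j'}(U_{t'})$, where $0\leq j,j'\leq H$, then $j=j'$ and $|t-t'|\leq1$. Consequently $t'\equiv t$ forces $t'=t$, and $t'\equiv t+1$ forces $t'=t+1$. Since the sets involved are open, \eqref{c1} follows. Clause \eqref{c2} holds because each $w_t$ respects $S$. Clause \eqref{c4} holds because all the $w_t$ have $\rgt$ in the same position.

For \eqref{c3}, suppose that $y$ satisfies $p^i_a\wedge\nx p^i_{a'}\wedge\nx q^i_{a''}\wedge\nx p^{i+1}_c$ with $a'\in\Gamma_0$. Then $f(y)\in f^j(U_t)$ for some $t\equiv i$ and $0<j<H$ with $w_t(j)=a'$. Hence $y\in f^{j-1}(U_t)$ and $f^2(y)\in f^{j+1}(U_t)$. The observation above gives $a=w_t(j-1)$, $a''=w_t(j+1)$ and $c=w_{t+1}(j)$. So $c=\delta(a,a',a'')$.

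Clearly $\val\act=U$ and $U_0\subseteq\val\start$. Since $w_T(1)=\mathsf h$, every point satisfying $p^i_{\lft}\wedge\neg\nx p^i_{\mathsf h}$ lies in some $U_t$ with $t<T$. The second condition on towers now gives \eqref{c5}.
\end{proof}

\section{Logics of Polyhedra with Boundedly Many Components}

For $n\geq1$ put
\[
\varphi_{M,n}=g\Bigl(\start\wedge\Ex\neg\act\wedge\bigwedge_{j=-n}^{n-1}\nx^j\Al\theta_M\Bigr).
\]
The near-atoms of $\theta_M$ have exponents $0$ and $1$. Hence those of $\varphi_{M,n}$ have exponents between $-n$ and $n$, and $d(\varphi_{M,n})\leq n$.

\begin{lemm}\label{lem:sat-halts}
If $\varphi_{M,n}$ is satisfiable in a topological or polyhedral system with at most $2n$ components, then $M$ halts.
\end{lemm}

\begin{proof}
Let $D$ be the component of a point satisfying $\varphi_{M,n}$. Then $\theta_M$ is true throughout $Y=\bigcup_{j=-n}^{n-1}f^j(D)$. The map $f$ permutes the components, so $D$ has period at most $2n$. Therefore $Y$ contains every $f^j(D)$ with $j\in\mathbb Z$, and $f(Y)=Y$. The conjuncts $\start$ and $\Ex\neg\act$ provide the path required by Lemma~\ref{lem:read}.
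\end{proof}

\begin{lemm}\label{lem:halts-sat}
If $M$ halts, then there is $H$ such that, for all $n\geq1$, the formula $\varphi_{M,n}$ is satisfiable in every polyhedral system having a non-isolated point whose orbit has more than $H$ elements.
\end{lemm}

\begin{proof}
Take $H$ and $T$ from Lemma~\ref{lem:write}. Let $x$ be such a point, and let $x'\neq x$ lie in its component. Form the shells \eqref{eq:shell} for $\rho(y)=\|y-x\|_\infty$. They are polyhedral sets. The points $x,f(x),\dots,f^H(x)$ are distinct, so for small $\varepsilon$ the shells form an $(H,T)$-tower with $x'\notin U$. The valuation of Lemma~\ref{lem:write} is polyhedral. It makes $\theta_M$ true everywhere, $\start$ true at $x$, and $\act$ false at $x'$.
\end{proof}

\begin{thm}\label{thm:dichotomy}
Let $\mathfrak C$ be a class of polyhedral systems, each with at most $k$ components. Suppose that there is no $N\geq1$ such that $f^N=\mathrm{id}$ for all $(P,f)\in\mathfrak C$. Then the logic of $\mathfrak C$ is $\Pi^0_1$-hard, already for formulas of duration at most $\lceil k/2\rceil$.
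\end{thm}

\begin{proof}
Put $n=\lceil k/2\rceil$. If all orbits in $\mathfrak C$ had at most $L$ elements, then $f^{L!}=\mathrm{id}$ would hold throughout $\mathfrak C$. So there is no finite bound on the size of orbits. A point whose orbit has more than $k$ elements is not isolated, since isolated points are components and $f$ permutes them. By Lemmas~\ref{lem:sat-halts} and~\ref{lem:halts-sat}, the formula $\neg\varphi_{M,n}$ is valid on $\mathfrak C$ iff $M$ does not halt.
\end{proof}

\begin{coro}
For every polyhedron $P$ of positive dimension, the logic of all polyhedral systems on $P$ is $\Pi^0_1$-complete. The logic of a single polyhedral system whose map has infinite order is $\Pi^0_1$-hard. So are the logics of rotations of connected polyhedra and of rotations of regular polygons.
\end{coro}

\begin{proof}
Apply Theorem~\ref{thm:dichotomy}. For the first claim, Lemma~\ref{lem:push} provides a map of infinite order, and Lemma~\ref{lem:upper} gives the upper bound.
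\end{proof}

We can now determine exactly how many components the completeness theorem of~\cite{DPL} requires.

\begin{thm}\label{thm:threshold}
Let $n,k\geq1$, and let $L_{n,k}$ be the set of formulas of duration at most $n$ that are valid in all polyhedral systems with at most $k$ components.
\begin{enumerate}
\item If $k\geq2n+1$, then $L_{n,k}$ consists of the theorems of $\dyn\PLR$ of duration at most $n$, and is decidable.
\item If $k\leq2n$, then $L_{n,k}$ is $\Pi^0_1$-complete.
\end{enumerate}
The same holds with finite spaces and $\dyn\ALR$ in place of polyhedra and $\dyn\PLR$.
\end{thm}

\begin{proof}
(1) We use Theorem~\ref{thm:known}, which gives soundness and the decidability of theoremhood. If $\varphi$ is not a theorem, then $g(\neg\varphi)$ is satisfiable on a polyhedron, respectively a finite space, $Q$. The components of $Q$ are clopen, so we may assume that $Q$ is connected. If $d(\varphi)\leq n$, then $\varphi$ is refuted on at most $2n+1$ copies of $Q$.

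(2) For polyhedra, Lemma~\ref{lem:upper} gives the upper bound. By Lemma~\ref{lem:sat-halts}, if $\varphi_{M,n}$ is satisfiable with at most $k$ components, then $M$ halts. Conversely, suppose that $M$ halts. By Lemma~\ref{lem:halts-sat}, $\varphi_{M,n}$ is satisfiable on a plane star with sufficiently many equal legs, cyclically permuted by a rotation. This proves hardness.

For finite spaces, the upper bound follows by enumerating finite models, and Lemma~\ref{lem:sat-halts} still applies. If $M$ halts, triangulate the star so that the relevant variables are unions of cells, and add the orbits of all vertices as new vertices. The rotation then induces an automorphism of the face poset, which is a connected finite space. The truth sets of the near-atoms in the star and in the poset correspond, so $\varphi_{M,n}$ is satisfied in the poset by Lemma~\ref{lem:face}.
\end{proof}

It remains to see that the exception in Theorem~\ref{thm:dichotomy} is a real one. For $N\geq1$, let $\dyn\PLR_N$ extend $\dyn\PLR$ by the schemes
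\[
\nx^N\varphi\leftrightarrow\varphi,\qquad\qquad\varphi\to\Ex\nx\varphi .
\]

\begin{thm}\label{thm:periodic}
$\dyn\PLR_N$ is sound and complete for the connected polyhedral systems with $f^N=\mathrm{id}$. It is decidable, uniformly in $N$.
\end{thm}

\begin{proof}
The first scheme is clearly sound. For the second, if $x\models\varphi$ then $f^{-1}(x)\models\nx\varphi$, and there is a path from $x$ to $f^{-1}(x)$.

Given $\varphi$, let $\varphi'$ be the static formula obtained from $g(\varphi)$ by replacing each $\nx^jp$ with a variable $p_{j\bmod N}$. Let $\sigma$ be the substitution $p_j\mapsto p_{j+1}$, where $j\in\mathbb Z_N$. Let $\Phi$ be the closure of $\{\varphi'\}$ under subformulas and $\sigma$; this set is finite. A \emph{type} is a conjunction $\eta$ that chooses one of $\psi,\neg\psi$ for each $\psi\in\Phi$. Put
\[
\varphi^*=\varphi'\wedge\bigwedge_\eta(\eta\to\Ex\,\sigma\eta).
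\]
Reading $p_j$ as $\nx^jp$, the calculus $\dyn\PLR_N$ proves $\varphi\leftrightarrow\varphi'$ and $\nx\eta\leftrightarrow\sigma\eta$, by Theorem~\ref{thm:known}(2) and the first scheme. By the second scheme it proves $\varphi\leftrightarrow\varphi^*$. So if $\varphi$ is consistent in $\dyn\PLR_N$, then $\varphi^*$ is consistent in $\PLR$. We show that the latter implies that $\varphi$ is satisfiable in the class. Together with soundness, this makes the three conditions equivalent, and proves both completeness and decidability.

Let $\varphi^*$ be true at a point $y$ of a connected polyhedron $Q$ with valuation $V$. Applying $\varphi^*$ to the type of $y$, we find $z\in Q$ such that
\[
y\models\psi\iff z\models\sigma\psi\qquad(\psi\in\Phi).
\]
On $Q\times\mathbb Z_N$ put $f(u,j)=(u,j+1)$. For each variable $p$ of $\varphi$ put $V'(p)=\{(u,j):u\in V(p_j)\}$, and let the other variables be empty. Again reading $p_j$ as $\nx^jp$, we have $(u,j)\models\psi$ iff $u\models\sigma^j\psi$, for all $\psi\in\Phi$. It follows that $(y,j)$ and $(z,j+1)$ satisfy the same members of $\Phi$.

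Identify $(y,j)$ with $(z,j+1)$ for every $j$, and let $e\colon Q\times\mathbb Z_N\to P$ be the quotient map. To see that $P$ is a polyhedron, triangulate $Q$ so that $y$ and $z$ are vertices which are equal or at least three edges apart. The identifications then produce a connected simplicial complex. The map $f$ descends to a simplicial automorphism with $f^N=\mathrm{id}$, and $V'$ descends as well.

We check by induction that $e$ preserves and reflects the truth of the members of $\Phi$, recalling that identified points agree on $\Phi$. Near-atoms and Boolean connectives are immediate. The case of $\Box$ holds because $e$ is continuous and closed, so that taking images commutes with closure. A path witnessing $\gamma(\psi,\chi)$ in $Q\times\mathbb Z_N$ projects to one in $P$.

Conversely, a witnessing path in $P$ can be taken to be PL~\cite[Lemma 3.11]{BCGGLM}. It is then a concatenation of the images of paths $\pi_1,\dots,\pi_r$ in $Q\times\mathbb Z_N$, where $\pi_i(1)$ is equal to or identified with $\pi_{i+1}(0)$. By the induction hypothesis, $\pi_r(0)\models\gamma(\psi,\chi)$. If $\pi_{i+1}(0)\models\gamma(\psi,\chi)$, then $\pi_i(1)\models\psi\wedge\gamma(\psi,\chi)$, and so $\pi_i(0)\models\gamma(\psi,\chi)$. Hence $\gamma(\psi,\chi)$ holds at $\pi_1(0)$ and at all points identified with it.

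Thus $\varphi'$, and with it $\varphi$, is true at $e(y,0)$.
\end{proof}

\begin{remark}
Let $I$ be a non-empty set of positive integers. By Theorems~\ref{thm:dichotomy} and~\ref{thm:periodic}, the logic of the connected polyhedral systems satisfying $f^N=\mathrm{id}$ for some $N\in I$ is decidable if $I$ is finite, and is not computably enumerable otherwise. Moreover, for formulas of duration one that have a connected periodic polyhedral model, no computable function of the formula bounds the least period of such a model. Such a bound, applied to $\varphi_{M,1}$, would decide the halting problem. Without connectedness, period three suffices for these formulas~\cite{DPL}.
\end{remark}

\section{Reachability-Free Logics of a Single Polyhedron}

Fix a polyhedron $P$. Let $\SLog(P)$ be the set of $\mathcal L_\Box$-formulas valid on $P$. Let $\DLog(P)$ be the set of $\gamma$-free formulas valid in $(P,f)$ for every PL homeomorphism $f$. In this section all formulas are $\gamma$-free, and a formula with temporal operators is called satisfiable on $P$ if it is satisfiable in some $(P,f)$.

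\begin{defi}[Pinned Point]
For $\alpha\in\mathcal L_\Box$, let $\Sat(\alpha)$ be the set of points of $P$ at which $\alpha$ is true under some polyhedral valuation. A point $x$ is \emph{pinned} if $x\in\Sat(\alpha)$ for some $\alpha$ such that $\Sat(\alpha)$ is finite.
\end{defi}

Whether $x\in\Sat(\alpha)$ depends only on the germ of $P$ at $x$, up to PL homeomorphism. In particular, $\Sat(\alpha)$ is invariant under all PL homeomorphisms of $P$. If $\alpha$ and $\alpha'$ share no variables, then $\Sat(\alpha\wedge\alpha')=\Sat(\alpha)\cap\Sat(\alpha')$. We shall use the formula
\[
\beta=r\wedge\Diamond(\neg r\wedge\Diamond r),
\]
always with a fresh variable $r$. It is satisfiable at an element of a poset iff a three-element chain starts there. By Lemma~\ref{lem:face}, $\Sat(\beta)$ is the set of points of local dimension at least two.

Away from pinned points, small neighbourhoods can play the role of the disjoint copies used in~\cite{DPL}.

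\begin{lemm}\label{lem:free}
If $\Sat(g(\varphi))$ is infinite, with near-atoms read as variables, then $\varphi$ is satisfiable on $P$.
\end{lemm}

\begin{proof}
Fix a triangulation. There are a point $z$ that is not a vertex and a valuation $V$ of the near-atoms that makes $g(\varphi)$ true at $z$. Lemma~\ref{lem:push} gives a PL homeomorphism $f$ under which $z$ has an infinite orbit. Put $n=d(\varphi)$, and choose an open polyhedral neighbourhood $W$ of $z$ such that the sets $f^j(W)$, $|j|\leq n$, are pairwise disjoint. Let
\[
V'(p)=\bigcup_{|j|\leq n}f^j\bigl(W\cap V(\nx^jp)\bigr).
\]
For $|j|\leq n$, the truth set of $\nx^jp$ in $(P,f,V')$ agrees with $V(\nx^jp)$ on $W$. Since $g(\varphi)$ is $\gamma$-free, it is true at $z$ in this model, and so is $\varphi$.
\end{proof}

A pinned point, in contrast, is periodic under every PL homeomorphism. At a fixed point, $\Box$ acts as a global modality on the tangent cone. This allows the encoding of Section~4 to be carried out on the link.

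\begin{lemm}\label{lem:pinned-hard}
If $P$ has a pinned point of local dimension at least two, then $\DLog(P)$ is $\Pi^0_1$-hard, already for formulas without $\pv$.
\end{lemm}

\begin{proof}
Conjoining $\beta$ to a formula that pins the point, we obtain $\alpha\in\mathcal L_\Box$ such that $B=\Sat(\alpha)$ is finite and non-empty, and all points of $B$ have local dimension at least two. Let $m$ be the largest number of components of the link of a point of $B$, and let $x\in B$ attain it. Put $N=|B|!$. We assume that the variables of $\alpha$, those of $\theta_M$, and further variables $c_1,\dots,c_m$ are all distinct. Let $\chi$ say that exactly one $c_i$ is true and that $c_i\to\Box c_i$ for each $i$. Define
\begin{align*}
\psi_M={}&\alpha\wedge\Box(\neg\alpha\to\chi\wedge\theta_M)\wedge\bigwedge_{i=1}^m\Diamond(\neg\alpha\wedge c_i)\\
&\wedge\Diamond(\neg\alpha\wedge c_1\wedge\start)\wedge\Diamond(\neg\alpha\wedge c_1\wedge\neg\act).
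\end{align*}
Let $\psi_M^N$ result from replacing each $\nx$ by $\nx^N$. It is true at a point of $(P,f,V)$ iff $\psi_M$ is true at that point of $(P,f^N,V)$. We claim that $\psi^N_M$ is satisfiable on $P$ iff $M$ halts.

Suppose that $\psi_M$ is true at $y$ in $(P,f^N,V)$. Then $y\in B$. Since $f$ permutes $B$, we have $f^N(y)=y$. Pass to the model on $C_y$ given by Lemma~\ref{lem:cone} for $f^N$. The truth set of $\alpha$ in $P$ is finite, so in $C_y$ it is just the apex $y$. A cone containing a neighbourhood of the apex is all of $C_y$. Hence $\chi\wedge\theta_M$ is true throughout the invariant set $Y=C_y\setminus\{y\}$. The variables $c_i$ divide $Y$ into $m$ non-empty open sets. As $Y$ has at most $m$ components, each of these sets is a component. The first contains a point satisfying $\start$ and a point satisfying $\neg\act$, so $M$ halts by Lemma~\ref{lem:read}.

Conversely, suppose that $M$ halts, and take $H$ and $T$ from Lemma~\ref{lem:write}. Put $x$ at the origin and make it a vertex of a triangulation. Choose a triangle $\tau$ containing $x$, another vertex $v$ of $\tau$, and a point $z$ in its relative interior. Let $f$ be given by Lemma~\ref{lem:push}. It fixes $x$ and is linear on the triangle $xvz$. So $\hat f$ sends the ray through $z_j$ to the ray through $z_{j+1}$, and these rays are pairwise distinct. Thus the ray through $z$ has an infinite orbit under the homeomorphism of $\lk(x)$ induced by $\hat f^N$. On $Y=C_x\setminus\{x\}$ consider
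\[
\rho(u)=\left\|\frac u{\|u\|_\infty}-\frac z{\|z\|_\infty}\right\|_\infty .
\]
The shells \eqref{eq:shell} are cones. They are semilinear, as one sees by multiplying their defining inequalities by $\|u\|_\infty$. For small $\varepsilon$ they form an $(H,T)$-tower in $(Y,\hat f^N)$ whose union misses the ray through $v$.

Interpret the variables of $\theta_M$ as in Lemma~\ref{lem:write}. Interpret the $c_i$ as the components of $Y$, with $c_1$ the one containing $z$ and $v$. Interpret the variables of $\alpha$ by the cones of a valuation that makes $\alpha$ true at $x$. All these sets are semilinear cones, so by Lemma~\ref{lem:cone} they come from a polyhedral valuation $V$ on $P$. As before, $\alpha$ is true in $C_x$ exactly at the apex. The set $Y$ is open and invariant, so truth at its points is the same in $Y$ as in $C_x$. Thus $\chi\wedge\theta_M$ holds on $Y$, $\start$ holds on the ray through $z$, and $\act$ fails on the ray through $v$. Therefore $\psi_M$ is true at the apex. By Lemma~\ref{lem:cone} it is true at $x$ in $(P,f^N,V)$.
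\end{proof}

\begin{thm}\label{thm:pinned}
Let $P$ be any polyhedron.
\begin{enumerate}
\item If $P$ has no pinned points, then $\varphi\in\DLog(P)$ iff $g(\varphi)\in\SLog(P)$.
\item If $P$ has no pinned point of local dimension at least two, then $\DLog(P)$ is Turing equivalent to $\SLog(P)$.
\item If $P$ has a pinned point of local dimension at least two, then $\DLog(P)$ is $\Pi^0_1$-complete, as is its $\pv$-free fragment.
\end{enumerate}
\end{thm}

\begin{proof}
If $\varphi$ is true at $x$ in a model on $P$, then the truth sets of the near-atoms show that $x\in\Sat(g(\varphi))$. Together with Lemma~\ref{lem:free}, applied to negations, this gives (1). Item (3) follows from Lemmas~\ref{lem:pinned-hard} and~\ref{lem:upper}.

For (2), one reduction is trivial, since $\SLog(P)=\DLog(P)\cap\mathcal L_\Box$. For the other, let $R$ be the set of points whose link is finite, possibly empty, and does not have exactly two elements. These points are vertices of every triangulation, so $R$ is finite. Then $\varphi$ is satisfiable on $P$ iff one of the following holds:
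\begin{itemize}
\item[(a)] $\Sat(g(\varphi)\wedge\beta)\neq\emptyset$;
\item[(b)] $\Sat(g(\varphi))$ contains a point whose link has exactly two elements;
\item[(c)] $\varphi$ is true at a point of $R$ in some model on $P$.
\end{itemize}
Necessity is clear. For sufficiency, note that in cases (a) and (b) the set $\Sat(g(\varphi))$ is infinite, so Lemma~\ref{lem:free} applies. In case (a) this is the hypothesis on $P$. In case (b) the point has a neighbourhood that is an open arc, and all points of that arc have PL homeomorphic germs.

Condition (a) is a query to $\SLog(P)$. Condition (b), if $P$ has such points at all, is satisfiability at the root of the poset consisting of a root below two incomparable points. For (c), form the finite poset consisting of the points of $R$ and the germs of edges at them, each germ lying above its point. Every polyhedral set induces a subset of this poset, and every subset arises. Every PL homeomorphism induces an automorphism. These assignments commute with Boolean operations, interior, images and preimages. The automorphisms that arise form a fixed finite set, independent of $\varphi$. So (c) is decided by a finite search.
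\end{proof}

Item (1) applies, for example, to PL manifolds of dimension at least two, with or without boundary, because every germ there occurs at infinitely many points.

We now assume $\dim P\leq2$, so that all links are finite graphs. A \emph{branch point} of a graph is a vertex of degree at least three. For $d\geq3$, the \emph{theta graph} $\Theta_d$ consists of two points joined by $d$ otherwise disjoint arcs.

\begin{defi}[Plain Graph]
A graph with at least one edge is \emph{plain} if it is homeomorphic to a theta graph, or is connected and has at most one branch point.
\end{defi}

For a simplicial graph $G$, let $G^+$ be its face poset with a root added. For $\alpha\in\mathcal L_\Box$ and $y\in P$ we have:
\begin{equation}\label{eq:link}
y\in\Sat(\alpha)\iff\alpha\text{ is satisfiable at the root of }G^+\text{ for some }G\text{ homeomorphic to }\lk(y).
\end{equation}
From left to right, apply Lemma~\ref{lem:face} to a triangulation with $y$ as a vertex. From right to left, recall that homeomorphic graphs are PL homeomorphic. The apex and the cones over the open cells of $G$ therefore form a semilinear partition of $C_y$. The resulting map $C_y\to G^+$ is open and continuous, so we can pull the valuation back along it.

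\begin{lemm}\label{lem:plain}
Let $\dim P=2$, and let $x$ have local dimension two. Then $x$ is pinned iff $\lk(x)$ is not plain.
\end{lemm}

\begin{proof}
Fix a triangulation $K$ with $x$ as a vertex.

Suppose that $\lk(x)$ is plain and $x\in\Sat(\alpha)$, and take $G$ as in \eqref{eq:link}. We find a graph $G'$, homeomorphic to the link of infinitely many points of $P$, and a simplicial surjection $G'\to G$ that maps the edges at each vertex onto the edges at its image. Such a map extends to a p-morphism from $G'^+$ onto $G^+$. By \eqref{eq:link}, $\Sat(\alpha)$ is then infinite.

If $G$ has no branch point, it is a circle or an arc. Let $G'$ be $G$ in the first case, and two copies of $G$ glued at their ends in the second. This is a circle, which is the link of every interior point of a triangle of $K$.

If $G$ has a branch point $u$ of degree $d$, then some edge of $K$ at $x$ lies in exactly $d$ triangles. The interior points of that edge have link $\Theta_d$. If $G$ is a theta graph, take $G'=G$. Otherwise $G$ consists of loops and pendant arcs attached at $u$. For each of the $d$ edges at $u$, take the walk that leaves $u$ along that edge, turns back only at a leaf, and stops on returning to $u$. These walks cover $G$, and each edge at $u$ is the first edge of one walk and the last edge of one walk. Let $G'$ consist of $d$ paths with common ends, mapped along these walks.

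Now suppose that the simplicial link $G$ of $x$ is not plain. Let $\alpha$ be the Jankov--Fine formula of $G^+$. With a variable $r_s$ for each $s\in G^+$, it is
\[
r_{\mathrm{root}}\wedge\Box\Bigl(\bigvee_sr_s\wedge\bigwedge_{s\neq t}\neg(r_s\wedge r_t)\wedge\bigwedge_{s\leq t}(r_s\to\Diamond r_t)\wedge\bigwedge_{s\not\leq t}(r_s\to\neg\Diamond r_t)\Bigr).
\]
It is satisfiable at the root of a finite rooted poset iff that poset has a p-morphism onto $G^+$. In particular $x\in\Sat(\alpha)$. We show that $\Sat(\alpha)$ contains only vertices of $K$.

Suppose that $y\in\Sat(\alpha)$ is not a vertex. Its link is a pair of points, an arc, a circle or a theta graph. By \eqref{eq:link} there is a p-morphism $e$ from $G'^+$ onto $G^+$, where $G'$ is homeomorphic to $\lk(y)$. A three-element chain starts at the root of $G^+$, hence at each of its preimages. So only the root is sent to the root, and $G'$ has an edge. Thus $G'$ is connected, and $e$ restricts to a surjective p-morphism between the face posets of $G'$ and $G$. It follows that $G$ is connected. Not being plain, it has at least two branch points.

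Since $e({\uparrow}s)={\uparrow}e(s)$, every preimage of a branch point is a branch point. Therefore $G'$ is a theta graph, $G$ has exactly two branch points $u$ and $v$, and their only preimages are the two branch points of $G'$. Each of the open arcs joining the branch points of $G'$ is mapped into a component of $G\setminus\{u,v\}$ that has both $u$ and $v$ in its closure. By surjectivity, every component arises in this way. These components contain no branch points, so each is an open arc from $u$ to $v$. Hence $G$ is a theta graph, a contradiction.
\end{proof}

We also need the following routine fact about the static logic.

\begin{lemm}\label{lem:static}
If $\dim P\leq2$, then $\SLog(P)$ is decidable.
\end{lemm}

\begin{proof}
Up to homeomorphism there are finitely many links; fix a simplicial graph $G_0$ for each. The map sending each cell of a subdivision to the cell containing it is a p-morphism. So in \eqref{eq:link} it suffices to consider subdivisions $G$ of the graphs $G_0$. We bound their size.

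Let $\alpha$ be true at the root of $G^+$, where $G$ is a subdivision of $G_0$ with as few edges as possible. The \emph{type} of a cell is the set of subformulas of $\alpha$ true there. Let $L$ be the number of sets of subformulas of $\alpha$. Mark one cell of each type that occurs in $G$. Suppose that an edge of $G_0$ is divided into more than $(L+1)^2$ edges. Then it contains $L+1$ consecutive edges with no marked cell among or between them. Two of these edges have the same type. Merge them and delete the cells between them.

The type of an edge depends only on the variables true there. The type of a vertex depends only on its variables and on the types of the adjacent edges. So the remaining cells keep their types, and the same types occur as before. Hence $\alpha$ is still true at the root, contradicting minimality.
\end{proof}

\begin{thm}\label{thm:dimtwo}
Let $P$ be a polyhedron of dimension at most two. If every one-dimensional link of $P$ is plain, then $\DLog(P)$ is decidable. Otherwise $\DLog(P)$ and its $\pv$-free fragment are $\Pi^0_1$-complete.
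\end{thm}

\begin{proof}
Combine Theorem~\ref{thm:pinned} with Lemmas~\ref{lem:plain} and~\ref{lem:static}.
\end{proof}

It suffices to check the condition at the vertices of one triangulation. Graphs, surfaces, and books of triangles sharing an edge fall on the decidable side. A triangle with a segment attached at one point has a disconnected one-dimensional link, and so does a pair of triangles sharing only a vertex. The cone over the complete graph $K_4$ has only connected links, but one of them has four branch points. The next-interior logic of each of these last three polyhedra is therefore not recursively axiomatizable, although its static logic is decidable.

\section{Conclusions and Further Work}

The reduction of dynamic to static polyhedral logic in~\cite{DPL} rests on keeping the moments $-n,\dots,n$ in separate parts of space. We have examined two situations in which this is impossible. With $\gamma$ in the language, there may be too few components. Without $\gamma$, a singular point may have only finitely many places to go. In the first case recursive axiomatizability is lost unless the maps have a common period, and in the second it is lost as soon as the point has local dimension two or more.

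Theorem~\ref{thm:pinned} holds in every dimension, but we have described the pinned points geometrically only in dimension two. There, the answer at a point depends on its link alone.

\begin{question}
Is there a geometric description of the pinned points of a three-dimensional polyhedron? Can their existence be decided from a triangulation?
\end{question}

Lemma~\ref{lem:sat-halts} holds for all spaces, and the proof of Theorem~\ref{thm:threshold} supplies finite connected models. So the lower bound of that theorem also applies to Alexandroff spaces, and to all topological spaces, with at most $2n$ path components. Our upper bounds do not.

\begin{question}
What is the exact complexity of the dynamic reachability logics of connected Alexandroff spaces and of path-connected spaces?
\end{question}

Finally, Lemma~\ref{lem:read} does not use the invertibility of $f$. Lemma~\ref{lem:pinned-hard} does, since a non-invertible PL map can send a pinned point anywhere.

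\begin{question}
For which polyhedra of dimension at most two is the next-interior logic of all PL self-maps decidable?
\end{question}

\end{document}
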